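# MULTILEVEL MONTE CARLO METAMODELING WITH A HEAVY-TAILED HÖLDER CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost bounds for multilevel Monte Carlo (MLMC) metamodeling assume that the random Hölder constant of the simulation output has a finite second moment. We find the optimal exponent of the worst-case expected cost on a cube when this constant has a bounded $p$th moment, $0<p<2$, and the output has a bounded $q$th moment, $q\ge2$. The answer depends on whether a procedure may inspect output from a random number stream before deciding where else to run that stream. For $p=1$ and $q=2$, no procedure without this freedom improves on the order of standard Monte Carlo. A two-stage procedure that screens streams recovers the entire MLMC gain if the supremum of the output has a bounded second moment. Under pointwise moment bounds, a further cost exponent can dominate. Our bounds match up to constants, except on some boundaries between regimes, where they match up to logarithms.

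## 1 INTRODUCTION

A metamodel approximates the expected output $\mu(\theta)=\mathbb E[Y(\theta)]$ of a simulation over a $d$-dimensional set of inputs. Rosenbaum and Staum (2013, 2017) brought the multilevel method of Heinrich and Sindambiwe (1999) and Heinrich (2000) to this problem. In the 2013 paper, the output is a $\zeta$-Hölder function of a state that is Lipschitz in $\theta$ under common random numbers. With $D=d/\zeta$, their method reduces the cost of accuracy $\varepsilon$ from $\varepsilon^{-2-D}$ to $\varepsilon^{-\max(2,D)}$, apart from a squared logarithm at $D=2$.

They take their setting from sensitivity estimation, where the random Lipschitz constant of the state only has to be integrable (Glasserman 2003). Their own analysis asks for a second moment, and its extension to variance functions asks for a fourth (Zhang and Chen 2025). These moments can be infinite even for bounded output. For example, if a job of Pareto size $S$ ends at time $\theta S$ and incurs the periodic charge $\cos(\theta S)$, then the Lipschitz constant is of order $S$.

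We determine how far the moment assumption can be weakened. Call a procedure *committed* if it chooses all design points for a random number stream before seeing any output from that stream. It may learn freely from earlier streams, so the sequential procedure of Rosenbaum and Staum (2013) is committed. Table 1 shows a special case of our results. Its first row is also the cost of standard Monte Carlo without common random numbers.

Table 1: Optimal exponent $e$ of the cost $\varepsilon^{-e}$ for Lipschitz output whose Lipschitz constant has bounded mean. The starred entry is exact up to a squared logarithm, and the others up to a constant factor.

| Procedures | Bounded quantity | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| committed | either of those below | $3$ | $4$ | $d+2$ |
| all | $\sup_\theta\mathbb E[Y(\theta)^2]$ | $5/2$ | $8/3$ | $d$ |
| all | $\mathbb E[\sup_\theta Y(\theta)^2]$ | $2$ | $2^{*}$ | $d$ |

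The closest earlier work is Heinrich's on the power of adaption. For parametric integration in Sobolev spaces, Heinrich (2023a, 2023b) found a ratio of $n^{1/8}$, up to logarithms, between the best nonadaptive and adaptive errors with $n$ evaluations. His examples use error norms stronger than $L^2$. Our results give a ratio of $n^{1/4}$, up to a logarithm, in $L^2$ itself. In mixed-norm sequence spaces, Heinrich (2024, 2023c) obtained ratios $n^{1/4}$ for a scalar mean and $n^{1/2}$ for approximation, again up to logarithms. His algorithms estimate the norms of the rows of a matrix and then concentrate on the large rows. We owe this principle to him, and our hard models resemble his.

Our procedure avoids estimating norms. It probes a stream at one random location, decides whether to run the whole design, and divides by the exact probability of that decision. This device comes from survey sampling (Lahiri 1951; Midzuno 1952; Horvitz and Thompson 1952; Thompson 1990). Within MLMC, Elfverson et al. (2016) refine selected samples to estimate failure probabilities, and Kirchner et al. (2026) analyze Banach-space-valued output of limited integrability. To our knowledge, the optimal metamodeling costs for $p<2$ are new.

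The paper is organized as follows. Section 2 defines the models and procedures. Section 3 introduces screening, and Section 4 states the complexity theorems. Section 5 gives procedures that attain the upper bounds. Section 6 proves the lower bounds.

## 2 SETTING

Let $\Theta=[0,1]^d$, $\zeta\in(0,1]$ and $D=d/\zeta$. A *model* is a measurable function $Y:\Theta\times[0,1)\to\mathbb R$. Its second argument is called a *stream*. We write $Y(\theta)=Y(\theta,U)$ with $U$ uniform, and $\mu(\theta)=\mathbb E[Y(\theta)]$. We assume that there is a random variable $K$ such that, almost surely,

$$|Y(\theta_1)-Y(\theta_2)|\le K\,|\theta_1-\theta_2|_\infty^{\zeta}\qquad\text{for all }\theta_1,\theta_2\in\Theta .$$

Put $Y^*=\sup_\theta|Y(\theta)|$. For a random variable $\xi$, let $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$, with the usual meaning at $r=\infty$. A norm without a subscript is that of $L^2(\Theta)$. For $0<p<2\le q\le\infty$, define the pointwise class and the envelope class by

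$$\mathcal F(p,q)=\{Y:\|K\|_p\le1,\ \sup_\theta\|Y(\theta)\|_q\le1\},\qquad \mathcal E(p,q)=\{Y:\|K\|_p\le1,\ \|Y^*\|_q\le1\}.$$

Thus $\mathcal E(p,q)\subset\mathcal F(p,q)$. In Rosenbaum and Staum (2013), $K$ is a multiple of $\kappa^\zeta$, where $\kappa$ is the Lipschitz constant of the state and $\mathbb E\kappa^2<\infty$. Since $Y^*\le|Y(0)|+K$, each of their models with finite variance belongs to $\mathcal E(1,2)$ after scaling.

A *run* evaluates $Y$ at one pair $(\theta,u)$. A *procedure* uses measurable randomized rules to choose runs sequentially, stop, and return $\hat\mu\in L^2(\Theta)$. It may choose both $\theta$ and $u$. Its cost is the expected number of runs, and its mean integrated squared error (MISE) is $\mathbb E\|\hat\mu-\mu\|^2$.

A *committed* procedure works in batches. Each batch consists of a stream not used before and a finite set of inputs, both of which may depend on all earlier batches. *Nonadaptive* procedures, which choose all runs in advance, are committed.

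Let $C(\varepsilon,\mathcal G)$ be the infimum of the worst-case cost on a class $\mathcal G$ over procedures whose MISE is at most $\varepsilon^2$ throughout $\mathcal G$. Define $C^{\rm com}(\varepsilon,\mathcal G)$ in the same way for committed procedures. Procedures may depend on the class. Throughout, $\varepsilon$ is sufficiently small, and constants depend only on $d,\zeta,p,q$ unless stated otherwise.

We use the notation

$$q'=\frac1{1-1/q},\qquad \lambda=\frac{1/p-1/q}{1-1/q},\qquad \Lambda=\max(1,\lambda),\qquad \vartheta(r)=\frac{1/r-1/q}{1/p-1/q}.$$

Note that $\Lambda=1$ exactly when $p\ge1$. Direct calculation gives

$$\vartheta(1)=1/\lambda,\qquad 2\lambda\vartheta(2)=2-q',\qquad \lambda p=q'+p(1-q'),\tag{1}$$

and Hölder's inequality gives

$$\|\xi\|_r\le\|\xi\|_p^{\vartheta(r)}\,\|\xi\|_q^{1-\vartheta(r)},\qquad p\le r\le q.\tag{2}$$

**Example 1** Let $d=\zeta=1$ and divide $\Theta$ into $N$ equal intervals. With probability $N^{-2}$, the path has a tent of height $N$ on each interval in a fixed but unknown collection. Otherwise the path is zero. Then $\mathbb EK\le2$ and $\|Y^*\|_2\le1$. The response surface has tents of height $1/N$, so a MISE much smaller than $N^{-2}$ requires learning most of the collection. We return to this example in Section 4.

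## 3 MULTILEVEL METHOD WITH SCREENING

Level $\ell\ge0$ divides $[0,1)^d$ into $N_\ell=2^{d\ell}$ dyadic cubes. Put $t_\ell=2^{-\zeta\ell}$, so that $N_\ell=t_\ell^{-D}$. Let $P_\ell$ replace a function by its average on each cube. The difference $\xi$ between the outputs at two points of one cube satisfies $\|\xi\|_p\le t_\ell$ and $\|\xi\|_q\le2$. Using (2) when $p<1$, we get $\mathbb E|\xi|\le2t_\ell^{1/\Lambda}$. Hence

$$\|\mu-P_\ell\mu\|\le2t_\ell^{1/\Lambda}.\tag{3}$$

For $s\in[0,1)^d$, the experiment design $\Delta_\ell(s)=(s+2^{-\ell}\mathbb Z^d)\cap[0,1)^d$ has one point in each cube. Let $I^s_\ell z$ be the step function that is constant on each cube and agrees with $z$ on this design.

Given a random field $z(x)=z(x,U)$ and a function $\phi:\mathbb R\to[0,1]$ that is positive away from zero, we define a *screened replication* $R$ as follows. Draw $U$ and a uniform $s\in[0,1)^d$ independently, and compute $z(s)$. With probability $1-\phi(z(s))$, set $R=0$. Otherwise accept the stream, compute $z$ on all of $\Delta_\ell(s)$, and set

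$$R=\frac{I_\ell^sz}{\pi},\qquad \pi=\frac1{N_\ell}\sum_{x\in\Delta_\ell(s)}\phi(z(x)).$$

**Lemma 1** If $z$ has bounded paths, then, with $0/0=0$,

$$\mathbb E[R\mid U]=P_\ell z,\qquad \mathbb E\big[\|R\|^2\mid U\big]\le\mathbb E\Big[\max_{x\in\Delta_\ell(s)}\frac{z(x)^2}{\phi(z(x))}\ \Big|\ U\Big].$$

*Proof.* Condition on $U$ and on the set $\Delta_\ell(s)$. These determine $I_\ell^sz$ and $\pi$, while $s$ remains uniform on $\Delta_\ell(s)$. The conditional probability of acceptance is therefore $\pi$. If $\pi=0$, then $I_\ell^sz=0$. In either case the conditional mean of $R$ is $I_\ell^sz$, and its conditional second moment is

$$\frac{\|I_\ell^sz\|^2}{\pi}=\frac{\sum_xz(x)^2}{\sum_x\phi(z(x))}\le\max_x\frac{z(x)^2}{\phi(z(x))}.$$

Each design point is uniform in its cube, so averaging $I_\ell^sz$ over $s$ gives $P_\ell z$. □

For $\ell\ge1$, the *siblings* of $x$ are the $2^d$ points of $\Delta_\ell(x)$, including $x$, that lie in the same cube of level $\ell-1$ as $x$. Let $z_\ell(x)$ be $Y(x)$ minus the average of $Y$ over these siblings. One value of $z_\ell$ takes $2^d$ runs, and all its values on $\Delta_\ell(x)$ take $N_\ell$ runs. When $x$ is uniform on a cube of level $\ell$, each sibling is uniform on its own cube. Therefore $P_\ell z_\ell=(P_\ell-P_{\ell-1})Y$. On either class, $|z_\ell(x)|\le2Kt_\ell$ and $\|z_\ell(x)\|_q\le2$, so (2) gives

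$$\|z_\ell(x)\|_r\le2t_\ell^{\vartheta(r)},\qquad p\le r\le q.\tag{4}$$

Put $\bar p=\min(p,1)$ and $S_\ell=\max_{x\in\Delta_\ell(s)}|z_\ell(x)|$. Let $R_\ell$ be the screened replication of $z_\ell$ with

$$\phi_\ell(z)=\min\big\{1,\ t_\ell^{D+\bar p-2/\Lambda}\,|z|^{2-\bar p}\big\}.$$

At level zero, let $R_0$ be the constant function $Y(s)$. It has mean $P_0\mu$ and second moment at most one.

**Lemma 2** On $\mathcal F(p,q)$ and for $\ell\ge1$, the replication $R_\ell$ takes at most $2^d+4$ runs in expectation, has mean $(P_\ell-P_{\ell-1})\mu$, and satisfies

$$\mathbb E\|R_\ell\|^2\le\mathbb ES_\ell^2+2t_\ell^{2/\Lambda-D}.$$

*Proof.* We claim that $\mathbb E|z_\ell(x)|^{2-\bar p}\le4t_\ell^{2/\Lambda-\bar p}$. For $p\ge1$ this follows from $\mathbb EK\le1$. For $p<1$ it follows from (4) with $r=2-p$, because $p+(2-p)\vartheta(2-p)=2/\lambda$. The probability of acceptance is thus at most $4t_\ell^D=4/N_\ell$, which bounds the cost. Next,

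$$z^2/\phi_\ell(z)\le z^2+t_\ell^{2/\Lambda-D-\bar p}|z|^{\bar p},\qquad \mathbb ES_\ell^{\bar p}\le\mathbb E(2Kt_\ell)^{\bar p}\le2t_\ell^{\bar p}.$$

Lemma 1 gives the remaining statements. □

When $p\ge1$, the last term in Lemma 2 is $2N_\ell t_\ell^2$. This is the order of cost times variance that ordinary MLMC obtains from a second moment of $K$. Screening obtains it from a first moment, at the price of the term $\mathbb ES_\ell^2$.

## 4 COMPUTATIONAL COMPLEXITY

Define

$$G(x)=\begin{cases}\varepsilon^{-2},&x<2,\\ \varepsilon^{-2}(\log\varepsilon)^2,&x=2,\\ \varepsilon^{-x},&x>2.\end{cases}$$

When $\mathbb EK^2<\infty$, Theorem 1 of Rosenbaum and Staum (2013), applied to grids, gives cost $\mathcal O(G(D))$. For $p<2$, two further exponents appear:

$$\alpha=q'+\lambda D,\qquad \beta=q'+\lambda D\,\frac{p}{p+D}.$$

**Theorem 1** Let $0<p<2\le q\le\infty$, let $\mathcal G$ be $\mathcal E(p,q)$ or $\mathcal F(p,q)$, and put $e=\max(2,D,\alpha)$. There are $c_1,c_2>0$ such that

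$$c_1\varepsilon^{-e}\le C^{\rm com}(\varepsilon,\mathcal G)\le\begin{cases}c_2\,\varepsilon^{-e},&\alpha\ne\max(2,D),\\ c_2\,\varepsilon^{-e}|\log\varepsilon|^{e},&\alpha=\max(2,D).\end{cases}$$

A nonadaptive procedure attains the upper bound.

**Theorem 2** Let $0<p<2\le q\le\infty$. There are $c_1,c_2>0$ such that

$$c_1\varepsilon^{-\max(2,\Lambda D)}\le C(\varepsilon,\mathcal E(p,q))\le c_2\,G(\Lambda D),$$

$$c_1\varepsilon^{-\max(2,\Lambda D,\beta)}\le C(\varepsilon,\mathcal F(p,q))\le c_2\,G(\max(\Lambda D,\beta)).$$

Procedures with two stages of runs attain the upper bounds.

All the lower bounds hold under the weaker requirement $\mathbb E\|\hat\mu-\mu\|\le\varepsilon$. They use only models $Y=|X|^\zeta$ with a nonnegative Lipschitz state $X$, so knowing the outer function and observing the state does not help. Proposition 2 in the Appendix gives a version for one fixed model as $\varepsilon\to0$.

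The theorems locate the moment at which the MLMC exponent $\max(2,D)$ is lost. If $D\ge2$, committed procedures keep it exactly when $p\ge D/(D-1)$, whatever the value of $q$. Screening keeps it on the envelope class when $p\ge1$, and no procedure keeps it when $p<1$. If $D\le2$ and $q=2$, the threshold on the envelope class is $p=2D/(D+2)$. On $\mathcal F(p,2)$, however, $\beta>2$ for every $p<2$. For $D\le2$ and merely pointwise second-moment bounds, the second moment of $K$ is therefore indispensable to every procedure.

The class $\mathcal E(1,2)$ is convex and symmetric, so it defines a linear problem in the sense of information-based complexity. On this class $\lambda=1$ and $\alpha=2+D$. Inverting the cost bounds gives the following comparison.

**Corollary 1** Let $r_n^{\rm non}$ and $r_n$ be the optimal worst-case errors on $\mathcal E(1,2)$ at cost $n$, for nonadaptive and for arbitrary procedures respectively. The error may be either the root MISE or $\mathbb E\|\hat\mu-\mu\|$. If $D\ne2$, then $r_n^{\rm non}/r_n$ has exact order $n^{1/\max(2,D)-1/(2+D)}$. If $D=2$, it lies between constant multiples of $n^{1/4}/\log n$ and $n^{1/4}$.

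Example 1 illustrates the gap, with $\varepsilon$ of order $1/N$. A committed procedure needs about $N$ runs on nonzero paths. Only a fraction $N^{-2}$ of its runs fall on such paths, so it pays about $N^3$. For a typical collection of intervals, probing finds a nonzero path in about $N^2$ runs, and reading that path takes $N$ more.

## 5 OUR PROCEDURES

It suffices to obtain a MISE of $\mathcal O(\varepsilon^2)$ and then rescale $\varepsilon$. We use the usual MLMC allocation (Giles 2008). Suppose a replication at level $\ell$ has expected cost $\mathcal O(W_\ell)$ and second moment at most $V_\ell$. Take

$$M_\ell=\Big\lceil\varepsilon^{-2}\sqrt{V_\ell/W_\ell}\,\sum_{j=0}^L\sqrt{V_jW_j}\Big\rceil$$

replications at that level, all independent. The sum of the level averages then has integrated variance at most $\varepsilon^2$ and cost

$$\mathcal O\Big(\sum_{\ell=0}^LW_\ell+\varepsilon^{-2}\Big(\sum_{\ell=0}^L\sqrt{V_\ell W_\ell}\Big)^2\Big).\tag{5}$$

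For $\tau>0$, let $L(\tau)$ be the least $\ell$ with $t_\ell\le\varepsilon^\tau$. Summing a geometric series gives, for fixed $\tau$ and $x$,

$$\varepsilon^{-2}\Big(\sum_{\ell=0}^{L(\tau)}t_\ell^{(2-x)/(2\tau)}\Big)^2=\mathcal O(G(x)).\tag{6}$$

We write $[y]_a=\max(-a,\min(y,a))$ for $y$ clipped at $a$. Clipping the output preserves both classes.

### 5.1 The Screening Procedure

Put $B=\varepsilon^{1-q'}$ and $\gamma=\vartheta(2)-D(1-\vartheta(2))/q$. Define

$$v_\ell=4t_\ell^{2\vartheta(2)}\ \text{ on }\mathcal E(p,q),\qquad v_\ell=4\min\{t_\ell^{2\gamma},\ t_\ell^pB^{2-p}\}\ \text{ on }\mathcal F(p,q).$$

1. **Initialization.** Set $L=L(\Lambda)$ and replace every output $Y$ by $[Y]_B$.
2. **Allocation.** Compute $M_\ell$ using $W_\ell=1$, $V_0=1$, and $V_\ell=v_\ell+2t_\ell^{2/\Lambda-D}$ for $\ell\ge1$.
3. **Probing.** Generate $M_0$ copies of $R_0$. For each $\ell=1,\dots,L$, draw $M_\ell$ independent pairs $(U,s)$ and compute $z_\ell(s)$ for each.
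4. **Completion.** Accept each pair with probability $\phi_\ell(z_\ell(s))$. Run each accepted stream on $\Delta_\ell(s)$.
5. **Estimation.** Average the copies of $R_\ell$ within each level, including the zeros, and return the sum of these averages.

*Proof of the upper bounds in Theorem 2.* Clipping changes $\mu$ pointwise by at most $B^{1-q}=\varepsilon$ if $q<\infty$, and not at all if $q=\infty$. By (3) and Lemma 2, the bias has norm at most $3\varepsilon$.

We next check that $\mathbb ES_\ell^2\le v_\ell$. We always have $\|S_\ell\|_p\le2t_\ell$. On the envelope class $\|S_\ell\|_q\le2$, so (2) gives the claim. On the pointwise class, bounding a maximum by a sum gives $\|S_\ell\|_q\le2N_\ell^{1/q}$, and (2) yields $\mathbb ES_\ell^2\le4t_\ell^{2\gamma}$. Also, $S_\ell\le2B$ yields $\mathbb ES_\ell^2\le4t_\ell^pB^{2-p}$. Lemma 2 now justifies the allocation, and the MISE is $\mathcal O(\varepsilon^2)$.

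By (6) with $(\tau,x)=(\Lambda,\Lambda D)$, the terms $2t_\ell^{2/\Lambda-D}$ contribute $\mathcal O(G(\Lambda D))$ to (5). It remains to bound $\varepsilon^{-2}(\sum_\ell\sqrt{v_\ell})^2$.

On the pointwise class, put $\tau=\lambda p/(p+D)$, so that $\beta=q'+\tau D$. From (1),

$$2\tau\gamma=2-\beta=\tau p+(2-p)(1-q').$$

Indeed, each of these expressions multiplied by $p+D$ equals $p(2-q')-D(2-p)(q'-1)$. By the first equality and (6), the levels $\ell\le L(\tau)$ contribute $\mathcal O(G(\beta))$. By the second, any later levels have $v_\ell\le4\varepsilon^{2-\beta}(t_\ell/\varepsilon^\tau)^p$ and contribute $\mathcal O(\varepsilon^{-\beta})$. This proves the bound for $\mathcal F(p,q)$.

On the envelope class, $\sum_\ell\sqrt{v_\ell}$ is bounded if $q>2$ and is $\mathcal O(|\log\varepsilon|)$ if $q=2$. This proves the bound unless $q=2$ and $\Lambda D<2$. Section 5.2 treats that case. □

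### 5.2 The Envelope Class with $q=2$ and $\Lambda D<2$

Here we let the clipping threshold grow with the level. Put $B_\ell=N_\ell^{1/2}$, $Y_\ell=[Y]_{B_\ell}$ and $\mu_\ell=\mathbb EY_\ell$. Take $L=L(2/D)$. Then $B_L\ge1/\varepsilon$ and $t_L\le\varepsilon^\Lambda$, so $\|P_L\mu_L-\mu\|\le3\varepsilon$. Write

$$P_L\mu_L=\Big(P_0\mu_0+\sum_{\ell=1}^L(P_\ell-P_{\ell-1})\mu_{\ell-1}\Big)+\sum_{\ell=1}^LP_\ell(\mu_\ell-\mu_{\ell-1}).\tag{7}$$

Estimate the expression in parentheses by Steps 2–5, using $Y_0$ at level zero and $Y_{\ell-1}$ at level $\ell\ge1$. Since $\lambda=(2-p)/p$, we may take

$$v_\ell=4t_\ell^pB_\ell^{2-p}=4t_\ell^{p(1-\lambda D/2)}.$$

Both terms of $V_\ell$ now decay geometrically, so the cost is $\mathcal O(\varepsilon^{-2})$.

For the last sum in (7), let $\tilde R_\ell$ be the screened replication at level $\ell$ of $z=Y_\ell-Y_{\ell-1}$, with $\phi(z)=\mathbf 1\{z\ne0\}$. Use the *same* pair $(U,s)$ at every level. The single run $Y(s)$ determines all acceptances, because level $\ell$ is accepted exactly when $|Y(s)|>B_{\ell-1}$. The number of runs is at most

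$$1+\sum_{\ell\ge1}N_\ell\,\mathbf 1\{N_{\ell-1}<Y(s)^2\}\le1+2^{d+1}Y(s)^2,$$

which has bounded expectation. By Lemma 1, $\sum_\ell\tilde R_\ell$ is unbiased for the last sum in (7). That lemma and the conditional Minkowski inequality give

$$\mathbb E\Big[\Big\|\sum_{\ell=1}^L\tilde R_\ell\Big\|^2\ \Big|\ U\Big]^{1/2}\le\sum_{\ell\ge1}B_\ell\,\mathbf 1\{B_{\ell-1}<Y^*\}\le\frac{2^{d/2}}{1-2^{-d/2}}\,Y^*.$$

The second moment is thus bounded, and it suffices to average $\lceil\varepsilon^{-2}\rceil$ independent copies. The whole procedure still has two stages and costs $\mathcal O(\varepsilon^{-2})$. □

### 5.3 A Nonadaptive Procedure

*Proof of the upper bound in Theorem 1.* Take $L=L(\Lambda)$ and $W_\ell=N_\ell$, and run every design in full. The first sum in (5) is $\mathcal O(\varepsilon^{-\Lambda D})$, and $\Lambda D\le e$.

Use $R_0$ at level zero and $I_\ell^sz_\ell$ for $1\le\ell\le L(\lambda)$. By (4), we may take $V_\ell=4t_\ell^{2\vartheta(2)}$. Since $\lambda(2\vartheta(2)-D)=2-\alpha$, equation (6) shows that these levels contribute $\mathcal O(G(\alpha))$. If $p\le1$, there are no other levels, and (3) completes the proof.

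Suppose that $p>1$, and put $p'=p/(p-1)>2$. For $L(\lambda)<\ell\le L$, use $I_\ell^s[z_\ell]_{a_\ell}$, where

$$a_\ell=\big(t_\ell^p/(\varepsilon w_\ell)\big)^{1/(p-1)}$$

and the weights $w_\ell>0$ have bounded sum. Clipping adds a bias of at most $4t_\ell^pa_\ell^{1-p}=4\varepsilon w_\ell$ at level $\ell$, so the total bias is $\mathcal O(\varepsilon)$. We may take $V_\ell=4t_\ell^pa_\ell^{2-p}$, which gives

$$\varepsilon^{-2}V_\ell N_\ell=4h_\ell\,w_\ell^{2-p'},\qquad h_\ell=\varepsilon^{-p'}t_\ell^{p'-D}.$$

Because $p'(1-\lambda)=q'$, the geometric sequence $h_\ell$ has order $\varepsilon^{-\alpha}$ at $L(\lambda)$ and order $\varepsilon^{-D}$ at $L$. Moreover, $\alpha=D$ exactly when $p'=D$.

If $p'\ne D$, let $\ell_*$ be the endpoint at which $h_\ell$ is larger. Take $w_\ell=2^{-b|\ell-\ell_*|}$ with $0<b<\zeta|p'-D|/(p'-2)$. The terms still decay geometrically away from $\ell_*$, so these levels contribute $\mathcal O(\varepsilon^{-\max(\alpha,D)})$. If $p'=D$, take $w_\ell=1/L$. The contribution is then $\mathcal O(\varepsilon^{-D}L^{D})$, and in this case $e=D$. □

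## 6 LOWER BOUNDS

Suppose that a procedure has cost at most $n$ and satisfies $\mathbb E\|\hat\mu-\mu\|\le\varepsilon$ throughout one of our classes. Following Bakhvalov (1959), we test it on random inputs.

Call a finitely supported law $\nu$ on paths *admissible* if it satisfies the two moment bounds of the class with $1/2$ in place of $1$. In the *independent experiment* for $\nu$, each distinct stream that the procedure uses receives an independent path with law $\nu$. Proposition 1 in the Appendix shows that the bounds $n$ and $\varepsilon$ remain valid in this experiment, with the mean of $\nu$ as the target.

### 6.1 The Monte Carlo Bound

Let the path be the constant $1/2$ with probability $1/2\pm8\varepsilon$, and zero otherwise. Both laws are admissible, and their means are $8\varepsilon$ apart. By Markov's inequality, choosing the mean nearer to $\hat\mu$ identifies the sign with probability at least $3/4$. Pinsker's inequality then shows that the two laws of the observations have relative entropy at least $1/2$. Each new stream contributes $\mathcal O(\varepsilon^2)$ to this entropy, and repeated runs contribute nothing. The chain rule bounds the total by $\mathcal O(n\varepsilon^2)$. Hence $n\ge c\varepsilon^{-2}$.

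### 6.2 A Family of Hard Models

Put $\delta=2^{d+5}\varepsilon\le1$. Given $t\in(0,1]$, let $k=\lfloor t^{-1/\zeta}\rfloor$ and partition $\Theta$ into $N=k^d$ cubic cells with centers $m_j$. Then $2^{-d}t^{-D}\le N\le t^{-D}$. For $a>0$ and a set $A$ of cells, define

$$b_j(\theta)=\max\{0,\,1-2k|\theta-m_j|_\infty\},\qquad y_A=\frac a4\sum_{j\in A}b_j^\zeta .$$

At most one tent $b_j$ is nonzero at any point. Thus $y_A=|X|^\zeta$ for the Lipschitz function $X=(a/4)^{1/\zeta}\sum_{j\in A}b_j$, and the Hölder constant of $y_A$ is at most $(a/4)(2k)^\zeta\le a/(2t)$.

Let $\sigma$ be a uniformly random set of cells, drawn once and hidden from the procedure. Each stream receives an independent random set $H$ and the path $y_{H\cap\sigma}$. The set $H$ is empty with probability $1-\rho$. Otherwise it contains all cells (the *dense* case) or one uniformly chosen cell (the *sparse* case). Let $\eta=\mathbb P(j\in H)$, which equals $\rho$ or $\rho/N$ respectively. Given $\sigma$, the response surface is $\mu_\sigma=\eta y_\sigma$. We impose

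$$\rho a^p\le t^p,\qquad \eta^{1/q}a\le1,\qquad \eta a=\delta.\tag{8}$$

For every $\sigma$, the dense law is then admissible for both classes, and the sparse law is admissible for $\mathcal F(p,q)$.

**Lemma 3** Under (8), the following hold whenever the laws are admissible for the class in question.

(a) In the dense case, $n\ge N/2$.

(b) In the dense case, a committed procedure has $n\ge N/(2\eta)$.

(c) In the sparse case with $\rho\le1/2$, every procedure has $n\ge N/(4\eta)$.

*Proof.* Say that a run *hits* cell $j$ if its input lies in that cell and $j$ belongs to the set $H$ of its stream. Let $F$ be the set of cells that are never hit.

Fix the sets $H$ and the internal randomness of the procedure. Replacing $\sigma$ by the symmetric difference $\sigma\triangle F$ changes no observation, so it changes neither $F$ nor $\hat\mu$. This replacement is an involution and therefore preserves the uniform law of $\sigma$. Since $b_j^\zeta\ge1/2$ on a fraction $2^{-d}$ of cell $j$, the triangle inequality gives

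$$\varepsilon\ge\frac12\,\mathbb E\|\mu_\sigma-\mu_{\sigma\triangle F}\|\ge\frac\delta8\,\mathbb E\sqrt{2^{-d-2}|F|/N}\ge2\varepsilon\,\frac{\mathbb E|F|}{N}.$$

The expected number of distinct cells hit is therefore at least $N/2$. A run hits at most one cell, which proves (a).

A committed procedure chooses each batch independently of the set $H$ of that batch's stream. Its expected number of hits is thus at most $\eta n$, which proves (b).

For (c), a stream can hit only one distinct cell, so it suffices to count the first hit of each stream. Condition on $\sigma$, the internal randomness, and which earlier runs were hits. These determine the earlier outputs and the next run. Suppose the stream of that run has had no hit. Then its set $H$ is conditioned only to avoid certain cells, an event of probability at least $1-\rho$. The run is therefore a hit with conditional probability at most $\eta/(1-\rho)\le2\eta$. Summing over runs gives $N/2\le2\eta n$. □

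### 6.3 Choice of Parameters

*Proof of the lower bounds in Theorems 1 and 2.* First take the dense case with $\rho=\eta=1$ and $a=t=\delta$. Then (8) holds, and Lemma 3(a) gives $n\ge c\varepsilon^{-D}$.

For the other two constructions, take

$$\eta=\delta^{q'},\qquad a=\delta^{1-q'}.$$

Then $\eta a=\delta$ and $\eta^{1/q}a=1$. By (1), $\eta a^p=\delta^{\lambda p}$.

In the dense case, choose $t=\delta^\lambda$, so that (8) holds. Lemma 3(a) gives $n\ge c\varepsilon^{-\lambda D}$ for every procedure. Lemma 3(b) gives $n\ge c\varepsilon^{-q'-\lambda D}=c\varepsilon^{-\alpha}$ for committed procedures.

In the sparse case, choose $t=\delta^{\lambda p/(p+D)}$ and $\rho=N\eta$. Then $\rho a^p\le t^{-D}\delta^{\lambda p}=t^p$, so (8) holds. Since $a\ge1$, we also have $\rho\le t^p\le1/2$ for small $\varepsilon$. Lemma 3(c) gives $n\ge c\varepsilon^{-\beta}$ on $\mathcal F(p,q)$.

Together with Section 6.1, these are all the stated lower bounds. □

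## Appendix

**Proposition 1** Suppose a procedure has cost at most $n$ and mean error $\mathbb E\|\hat\mu-\mu\|\le\varepsilon$ throughout $\mathcal E(p,q)$ or $\mathcal F(p,q)$. Then it satisfies the same bounds in the independent experiment for any law $\nu$ admissible for that class.

*Proof.* Divide $[0,1)$ into $J$ equal intervals and assign an independent path with law $\nu$ to each interval. This defines a random model $Y_J$. As $J\to\infty$, the frequencies of the finitely many paths converge to their probabilities. Hence $Y_J$ belongs to the class with probability tending to one, and its response surface converges in probability to the mean $\mu_\nu$ of $\nu$.

Couple the procedure on $Y_J$ with the independent experiment by using the same internal randomness and the same sequence of newly encountered paths. Fix $m$. The two executions agree through $m$ runs unless two distinct streams among the first $m$ runs of the independent experiment lie in one interval. That experiment does not depend on $J$, so this event has probability tending to zero. If $T$ is its number of runs, then as $J\to\infty$,

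$$\mathbb E\min(T,m)\le n+o(1),\qquad \mathbb E\big[\mathbf 1\{T\le m\}\min(\|\hat\mu-\mu_\nu\|,m)\big]\le\varepsilon+o(1).$$

Let $J\to\infty$ and then $m\to\infty$. □

Call a procedure *blind* if it draws its streams independently and uniformly and uses them only as inputs to the simulation. The procedures of Section 5 and of Rosenbaum and Staum (2013) are blind.

**Proposition 2** Let $e$ be the exponent in one of the lower bounds of Theorems 1 and 2, and let $g(\varepsilon)=o(\varepsilon^{-e})$. Let $(A_\varepsilon)$ be a family of blind procedures, committed in the case of Theorem 1. Then the corresponding class contains one fixed model on which $A_\varepsilon$ does not have both MISE $\mathcal O(\varepsilon^2)$ and cost $\mathcal O(g(\varepsilon))$, even with constants that depend on the model.

*Proof.* The performance of a blind procedure depends only on the law of the path, and every Borel law on continuous paths arises from a model. The laws in either class form a convex set that is closed in total variation, and hence complete. On this set the response surface depends continuously on the law, by the second-moment bound and the Cauchy–Schwarz inequality. Since $m$ runs involve at most $m$ paths, truncation as in Proposition 1 shows that cost and MISE are lower semicontinuous. Here we count the error only on executions that stop.

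For each integer $i\ge1$, consider the closed set of laws on which $A_\varepsilon$ has cost at most $i\,g(\varepsilon)$ and MISE at most $i\varepsilon^2$ for all $\varepsilon<1/i$. If the proposition fails, these sets cover the class. By Baire's theorem, one of them contains a neighborhood of some law $\nu_0$. For some $w\in(0,1)$, it therefore contains $(1-w)\nu_0+w\nu$ for every $\nu$ in the class.

Given any model in the class, replace the path of each stream, with probability $1-w$, by an independent draw from $\nu_0$. Apply $A_\varepsilon$ and return $(\hat\mu-(1-w)\mu_{\nu_0})/w$. This procedure is committed if $A_\varepsilon$ is. It has cost at most $i\,g(\varepsilon)$ and MISE at most $i\varepsilon^2/w^2$ on the whole class, which contradicts the lower bound. □

## REFERENCES

Bakhvalov, N. S. 1959. "On the Approximate Calculation of Multiple Integrals" (in Russian). *Vestnik Moskovskogo Universiteta* 4:3–18.

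Elfverson, D., F. Hellman, and A. Målqvist. 2016. "A Multilevel Monte Carlo Method for Computing Failure Probabilities". *SIAM/ASA Journal on Uncertainty Quantification* 4 (1): 312–330.

Giles, M. B. 2008. "Multilevel Monte Carlo Path Simulation". *Operations Research* 56 (3): 607–617.

Glasserman, P. 2003. *Monte Carlo Methods in Financial Engineering*. Springer.

Heinrich, S. 2000. "The Multilevel Method of Dependent Tests". In *Advances in Stochastic Simulation Methods*, 47–62.

Heinrich, S. 2023a. "Randomized Complexity of Parametric Integration and the Role of Adaption I. Finite Dimensional Case". arXiv:2306.13471.

Heinrich, S. 2023b. "Randomized Complexity of Parametric Integration and the Role of Adaption II. Sobolev Spaces". arXiv:2306.13499.

Heinrich, S. 2023c. "Randomized Complexity of Vector-Valued Approximation". arXiv:2306.13697.

Heinrich, S. 2024. "Randomized Complexity of Mean Computation and the Adaption Problem". arXiv:2401.14100.

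Heinrich, S., and E. Sindambiwe. 1999. "Monte Carlo Complexity of Parametric Integration". *Journal of Complexity* 15:317–341.

Horvitz, D. G., and D. J. Thompson. 1952. "A Generalization of Sampling Without Replacement from a Finite Universe". *Journal of the American Statistical Association* 47:663–685.

Kirchner, K., F. Nobile, C. Schwab, and T. Vanzan. 2026. "Optimized Multilevel Monte Carlo Methods in Banach Spaces". arXiv:2605.24620.

Lahiri, D. B. 1951. "A Method of Sample Selection Providing Unbiased Ratio Estimates". *Bulletin of the International Statistical Institute* 33:133–140.

Midzuno, H. 1952. "On the Sampling System with Probability Proportionate to Sum of Sizes". *Annals of the Institute of Statistical Mathematics* 3:99–107.

Rosenbaum, I., and J. Staum. 2013. "Multilevel Monte Carlo Metamodeling". In *Proceedings of the 2013 Winter Simulation Conference*, edited by R. Pasupathy, S.-H. Kim, A. Tolk, R. Hill, and M. E. Kuhl.

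Rosenbaum, I., and J. Staum. 2017. "Multilevel Monte Carlo Metamodeling". *Operations Research* 65 (4): 1062–1077.

Thompson, S. K. 1990. "Adaptive Cluster Sampling". *Journal of the American Statistical Association* 85:1050–1059.

Zhang, J., and X. Chen. 2025. "Multilevel Monte Carlo Metamodeling for Variance Function Estimation". arXiv:2503.19294.
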